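\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PL}{\mathcal{P}_L}
\newcommand{\eps}{\varepsilon}

\title{On the number of evaluations of the K-transform\\ needed to detect an outlier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The K-transform of a distribution on $\R^d$ is the gradient of a convex function, the K-function, and its inverse defines the M-quantiles. Chakroborty, Iyer and Trindade argued that it is ill suited to outlier detection, because the density is a poly-Laplacian of the K-function when $d$ is odd and is given by no such equation when $d$ is even. We ask how far this can be repaired by combining exact values of the K-transform at several points. The task is to recover the density at a given point, knowing that it is bounded by one and has Lipschitz constant at most $L$.

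For odd $d\ge3$, let $N_d=\binom{(3d+1)/2}{d}$, which is of order $d^{-1/2}(3\sqrt3/2)^d$. We prove that $\frac32N_d-1$ evaluations achieve any prescribed accuracy. With fewer than $N_d$ evaluations, even adaptive or randomized ones, the least worst-case error tends to that of a blind guess as $L\to\infty$. For even $d$, large $L$ and $n\le L$, the least worst-case error of a deterministic procedure with $n$ evaluations is $\min\{1,(\log L)^{2+1/d}n^{-1-1/d}\}$, up to factors depending only on $d$. The lower bounds for deterministic procedures remain valid when values of the K-function and M-quantiles may also be requested.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An observation is commonly called an outlier when it falls where the probability density is low \cite{chandola}. On the real line this criterion is easily checked from the distribution function or from its inverse. Two nearby values of either one give a difference quotient, and hence the density, as accurately as one wishes. This is the basis of the classical estimate of the density at a quantile \cite{siddiqui}.

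In higher dimensions a popular substitute for the distribution function comes from Chaudhuri \cite{chaudhuri} and Koltchinskii \cite{koltchinskii}. To a density $\rho$ on $\R^d$ one attaches the convex \emph{K-function}
\begin{equation}\label{eq:K}
 f_\rho(s)=\int_{\R^d}\bigl(\|s-x\|-\|x\|\bigr)\rho(x)\,dx .
\end{equation}
Its gradient is the \emph{K-transform}, and the inverse of the gradient gives the \emph{M-quantiles}, also called geometric quantiles. Chakraborty \cite{chakraborty} proposed to flag $s$ as an outlier when $\|\nabla f_\rho(s)\|$ is close to one. Chen, Dang, Peng and Bart \cite{chen} showed by examples that this rule can disagree badly with the density.

Chakroborty, Iyer and Trindade \cite{CIT}, whose terminology we follow, traced the disagreement to the order of the equation that links $f_\rho$ to $\rho$. They proved that for odd $d$ the density is a constant multiple of $\Delta^{(d+1)/2}f_\rho$, and they stated that no differential equation is available for even $d$. Konen \cite{konen} had obtained an inversion formula in all dimensions, and had shown that it is local for odd $d$ and nonlocal for even $d$.

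These results explain why one value of the K-transform does not reveal the density. They leave open whether a modest number of values would do, as two do on the line. In this article we determine that number. We assume that $\rho\le1$, which is a choice of units, and that $\rho$ is $L$-Lipschitz, so that $1/L$ is the finest scale on which a gap in the distribution can occur. All evaluations are exact. Our contributions are as follows.

\begin{itemize}
\item For odd $d\ge3$ there is a threshold, which we locate within a factor $3/2$. Put $N_d=\binom{(3d+1)/2}{d}$. Then $\frac32N_d-1$ values of the K-transform give the density at a point to any accuracy. With fewer than $N_d$ values, and $L$ large, the worst-case error is close to that of guessing $1/2$. This holds however the points are chosen, adaptively or at random, and however the values are combined. For $d=21$ the number $N_d$ exceeds $10^8$.

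\item For even $d$, no finite number of evaluations gives arbitrary accuracy. We find the best error of a deterministic procedure up to constants, for large $L$ and any number $n\le L$ of evaluations. In particular, the number of evaluations needed to tell a point of low density from a point of high density is of order $(\log L)^{(2d+1)/(d+1)}$. In the plane this is $(\log L)^{5/3}$.

\item For deterministic procedures, both lower bounds survive if values of the K-function and M-quantiles are also supplied. Both upper bounds use the K-transform alone, at points fixed in advance.
\end{itemize}

The closest earlier work that we know, apart from \cite{CIT,konen}, concerns radial basis functions. Jackson \cite{jackson} found that a finite combination of translates of $\|x\|$ can be integrable, with nonzero integral, in odd dimensions but not in even ones. Rabut \cite{rabut} built such kernels from powers of a discrete Laplacian. Our upper bound in odd dimensions is a construction of this kind, with a simplex in place of the Cartesian grid. Those papers treat linear formulas. We know of no earlier lower bound on the number of evaluations of the K-transform, and no earlier rate in even dimensions.

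Several classical ideas enter the proofs. Squaring a polynomial that vanishes at the nodes is the standard way of bounding the size of a cubature rule \cite{stroud}. The rank computation in Lemma~\ref{lem:poly}(ii) is the catalecticant bound for powers of a quadratic form \cite{reznick}; see \cite{FJM} for related bounds on powers of polynomials. Hiding bumps between the nodes goes back to Bakhvalov \cite{bakhvalov,novak}. What we add is a superposition of such perturbations over many scales, which turns a small invisible change of the density into an almost total one. We also give a multilevel scheme that integrates the K-transform without loss of order.

Section~\ref{sec:def} defines the procedures and states the superposition lemma. Sections~\ref{sec:odd} and~\ref{sec:even} treat odd and even dimensions, and Section~\ref{sec:concl} concludes. The multilevel algorithm and the proofs are in the appendices.

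\section{The K-transform: Definition and Evaluation Procedures}\label{sec:def}

Throughout, $d\ge2$, and $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $\Pi_k$ for the polynomials on $\R^d$ of degree at most $k$, with the Euclidean norm of the coefficients. For a density $\rho$, the K-transform
\[
 \nabla f_\rho(s)=\int_{\R^d}\frac{s-x}{\|s-x\|}\,\rho(x)\,dx
\]
is a bijection from $\R^d$ onto the open unit ball \cite{koltchinskii}. Its inverse $Q_\rho$ is the M-quantile function. Put
\[
 \D=-\gamma_d^{-1}(-\Delta)^{(d+1)/2},\qquad
 \gamma_d=2^d\pi^{(d-1)/2}\,\Gamma\bigl(\tfrac{d+1}2\bigr),
\]
where $(-\Delta)^{(d+1)/2}$ is the Fourier multiplier $\|\xi\|^{d+1}$. The first lemma records the known inversion formula \cite{konen,CIT} in the form that we need.

\begin{lemma}\label{lem:inv}
Let $\psi\in C_c^\infty(\R^d)$ and $g=\D\psi$.
\begin{enumerate}
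\item[(i)] The function $g$ is smooth. Outside the support of $\psi$,
\[
 g(x)=\kappa_d\int\psi(y)\,\|x-y\|^{-2d-1}dy,
\]
where $\kappa_d=0$ for odd $d$ and $\kappa_d\neq0$ for even $d$.
\item[(ii)] We have $\int g=0$ and $\int\|s-x\|\,g(x)\,dx=\psi(s)$ for every $s$.
\item[(iii)] For every density $\rho$, $\int f_\rho\,g=\int\rho\,\psi$.
\end{enumerate}
\end{lemma}

For example, when $d=3$ this says that $\Delta^2f_\rho=-8\pi\rho$. (The constant is printed in \cite{CIT} with the opposite sign.)

Let $\PL$ be the class of $L$-Lipschitz densities with $\rho\le1$. We take the point under test to be the origin. An \emph{$n$-step procedure} chooses points $s_1,\dots,s_n$, each of which may depend on the earlier answers, and returns an estimate $\widehat\rho$ of $\rho(0)$. Its error is $\sup_{\rho\in\PL}|\widehat\rho-\rho(0)|$. Procedures are deterministic unless we say otherwise. We consider three kinds.
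\begin{itemize}
\item A \emph{transform procedure} receives $\nabla f_\rho(s_i)$ at step $i$.
\item A \emph{value procedure} receives $f_\rho(s_i)-f_\rho(s_1)$. We use differences because the term $\|x\|$ in \eqref{eq:K} serves only to fix an additive constant.
\item A \emph{full procedure} receives both. At any step it may also name a vector $v$ of the open unit ball instead of a point. In that case $s_i=Q_\rho(v)$, and this point is disclosed.
\end{itemize}
The infimum of the error over each kind is denoted by $e_n(L)$, $e_n^0(L)$ and $e_n^+(L)$, respectively. Clearly $e_n^+\le e_n$ and $e_n^+\le e_n^0$. All three are at most $1/2$, the error of the blind guess $\widehat\rho=1/2$.

Our lower bounds perturb the Student density
\[
 \rho_0(x)=\tfrac12\bigl(1+\|x\|^2/b_d^2\bigr)^{-d-1/2},
\]
where $b_d$ makes the integral equal to one. We fix $L_d\ge144$ such that $\rho_0$ is $(L_d/2)$-Lipschitz, and \emph{assume from now on that $L\ge L_d$}.

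Let $q$ be a positive integer. We call $\psi\in C_c^\infty(\R^d)$ a \emph{perturbation of order $q$} if $g=\D\psi$ satisfies, for all $x$,
\begin{equation}\label{eq:pert}
\begin{gathered}
 g(0)=q^{-d-1},\qquad |g(x)-g(0)|\le C_0\|x\|,\\
 |g(x)|\le C_0(1+\|x\|)^{-2d-1},\qquad \|\nabla g(x)\|\le C_0q .
\end{gathered}
\end{equation}
Here $C_0=C_0(d)$ is a fixed constant, large enough for the constructions of Sections~\ref{sec:odd} and~\ref{sec:even}. We say that $\psi$ is \emph{invisible} on a set if $\psi$ and $\nabla\psi$ vanish there.

A single perturbation can move the density only a little before making it negative somewhere. The second lemma shows that perturbations at different scales add up at the origin, while their side effects do not.

\begin{lemma}\label{lem:super}
Let $n,K,q$ be positive integers and put $T=Kq^{-d-1}$. Suppose that for every set $S$ of at most $n$ points there are $K$ indices $k\in\{1,\dots,2K\}$ for each of which some perturbation of order $q$ is invisible on $2^kS$. Then the following hold.
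\begin{enumerate}
\item[(i)] $e_n^+(L)\ge c\,\min\{1,T\}\,\min\{1,L/(q4^K)\}$.
\item[(ii)] For $\eps\in(0,1/2)$ there is $T_0=T_0(d,\eps)$ with this property. If $T\ge T_0$ and $q4^K\le L$, then every $n$-step full procedure receives identical answers from two smooth densities in $\PL$ whose values at the origin are $\eps$ and $1-\eps$. In particular, $e_n^+(L)\ge1/2-\eps$.
\end{enumerate}
If the perturbations are only assumed to vanish on $2^kS$, the same conclusions hold for value procedures and $e_n^0(L)$.
\end{lemma}

\section{The Number of Evaluations in Odd Dimensions}\label{sec:odd}

In this section $d\ge3$ is odd and $m=(d+1)/2$, so that $\D$ is a nonzero multiple of $\Delta^m$. Put
\[
 N_d=\dim\Pi_m=\binom{d+m}{m},\qquad
 N_d'=\dim\Pi_m+\dim\Pi_{m-1}=\frac{4d+2}{3d+1}\,N_d .
\]
Stirling's formula gives
\[
 N_d\sim\frac{3}{\sqrt{2\pi d}}\Bigl(\frac{3\sqrt3}{2}\Bigr)^{d},\qquad \frac{3\sqrt3}2=2.598\ldots
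\]

The first lemma supplies the perturbations. Its bound does not depend on the position of the points, which may cluster at any rate.

\begin{lemma}\label{lem:poly}
Let $S\subset\R^d$ have at most $n$ points.
\begin{enumerate}
\item[(i)] If $n<N_d$, there is $P\in\Pi_{4m}$ with $\|P\|\le C$ and $\D P(0)=1$ such that $P$ and $\nabla P$ vanish on $S$.
\item[(ii)] If $n<N_d'$, there is $P\in\Pi_{4m}$ with $\|P\|\le C$ and $\D P(0)=1$ that vanishes on $S$.
\end{enumerate}
\end{lemma}

In the other direction, any finite difference formula that is exact on $\Pi_{d+1}$ recovers the density.

\begin{lemma}\label{lem:stencil}
Let $\Lambda u=\sum_{i=1}^n\{a_iu(y_i)+\langle b_i,\nabla u(y_i)\rangle\}$ satisfy $\Lambda P=\D P(0)$ for all $P\in\Pi_{d+1}$. Then $h^{-d-1}\Lambda[f_\rho(h\,\cdot)]\to\rho(0)$ as $h\downarrow0$, uniformly over $\rho\in\PL$.
\end{lemma}

An economical formula comes from the vertices $v_0,\dots,v_d$ of a regular simplex, scaled so that $\sum v_i=0$ and $\sum v_iv_i^{t}=I_d$. Define two discrete Laplacians by
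\begin{equation}\label{eq:AB}
 Au(x)=2\sum_{i=0}^d\{u(x+v_i)-u(x)\},\qquad
 Bu(x)=\sum_{i=0}^d\langle v_i,\nabla u(x+v_i)\rangle .
\end{equation}
Using $A^{m-1}B$ and $A^m$ in place of $\Delta^m$, we obtain our first main result.

\begin{theorem}\label{thm:odd}
Let $d\ge3$ be odd.
\begin{enumerate}
\item[(i)] If $n\ge\frac32N_d-1$, then $e_n(L)=0$. If $n<N_d$, then $e_n^+(L)>0$, and $e_n^+(L)\to1/2$ as $L\to\infty$.
\item[(ii)] If $n\ge\frac32N_d$, then $e_n^0(L)=0$. If $n<N_d'$, then $e_n^0(L)>0$, and $e_n^0(L)\to1/2$ as $L\to\infty$.
\item[(iii)] If $d=3$, then $e_{10}^+(L)=0$. Thus the threshold for full procedures in $\R^3$ is exactly $N_3=10$.
\end{enumerate}
\end{theorem}

The two bounds in (ii) differ by the factor $(9d+3)/(8d+4)<9/8$. Some values of the bounds in (i) are given below.
\begin{center}
\begin{tabular}{l|rrrrr}
$d$ & 3 & 5 & 7 & 11 & 21\\ \hline
necessary & 10 & 56 & 330 & 12\,376 & 129\,024\,480\\
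sufficient & 14 & 83 & 494 & 18\,563 & 193\,536\,719
\end{tabular}
\end{center}

The poly-Laplacian is an average of directional derivatives, so one might hope to avoid the exponential cost by sampling directions. The next theorem rules this out. A \emph{randomized procedure} is a random choice of a measurable procedure, and its error is $\sup_{\rho\in\PL}\E|\widehat\rho-\rho(0)|$.

\begin{theorem}\label{thm:rand}
Let $d\ge3$ be odd and $n<N_d$. Consider randomized $n$-step procedures that choose their points directly and receive both the K-transform and the differences of the K-function. The infimum of their errors tends to $1/2$ as $L\to\infty$.
\end{theorem}

\section{The Number of Evaluations in Even Dimensions}\label{sec:even}

When $d$ is even, $\kappa_d\neq0$, so a change of the K-function away from the origin changes the density at the origin. The next lemma measures how much change can be hidden among a given number of points at one scale. Let $R=[1,2)\times[0,1)^{d-1}$.

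\begin{lemma}\label{lem:bump}
Let $d$ be even, and let the finite set $S$ have at most $q^d/2$ points in $R$. Then there is a perturbation of order $q$ that vanishes in a neighborhood of $S$.
\end{lemma}

There are about $\log L$ scales between $1/L$ and $1$. A procedure must share its $n$ points among them, so that $q^d$ is about $n/\log L$, and each scale hides a change of size $q^{-d-1}$. This accounts for the rate in Theorem~\ref{thm:even}.

To attain that rate we must reconstruct $f_\rho$ on a cube, with error of order $q^{-d-1}$, from $O(q^d)$ values of its gradient. Summing increments along a uniform grid gives only the bound $q^{-d}$, since the errors of $q$ cells accumulate. The algorithm of Appendix~\ref{app:algo} avoids this loss. It integrates along a tree whose long edges are few and can therefore be sampled finely.

\begin{lemma}\label{lem:recon}
Let $t>0$ and let $q$ be a power of two. There is a set of at most $Cq^d$ points such that, for every density $\rho\le1$, the values of $\nabla f_\rho$ on this set determine a function $\widetilde f$ with
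\[
 \sup_{[-t,t]^d}|f_\rho-\widetilde f|\le C\,(t/q)^{d+1}.
\]
\end{lemma}

These two lemmas lead to our second main result.

\begin{theorem}\label{thm:even}
Let $d$ be even.
\begin{enumerate}
\item[(i)] For every $n$ we have $e_n^+(L)>0$.
\item[(ii)] For $1\le n\le L$,
\[
 c\,\min\Bigl\{1,\frac{(\log L)^{2+1/d}}{n^{1+1/d}}\Bigr\}\le e_n^+(L)\le e_n(L)\le
 C\,\min\Bigl\{1,\frac{(\log L)^{2+1/d}}{n^{1+1/d}}\Bigr\}.
\]
\item[(iii)] If $L\to\infty$ and $n=o\bigl((\log L)^{(2d+1)/(d+1)}\bigr)$, then $e_n^+(L)\to1/2$.
\end{enumerate}
\end{theorem}

The perturbations behind these lower bounds vanish near every point visited. The bounds would therefore stand even if each step also disclosed the derivatives of $f_\rho$ of all orders at that point.

We can now state the consequence for outlier detection. Fix $\eps\in(0,1/2)$. Call the origin an outlier if $\rho(0)\le\eps$ and an inlier if $\rho(0)\ge1-\eps$. Let $n^*(L)$ be the least number of steps with which a deterministic transform procedure classifies the origin correctly for every $\rho\in\PL$ of either type.

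\begin{corollary}\label{cor}
For all $L$ larger than a constant depending on $d$ and $\eps$,
\[
\begin{aligned}
 N_d\le n^*(L)&\le\tfrac32N_d-1 &&\text{if $d\ge3$ is odd},\\
 n^*(L)&\asymp(\log L)^{(2d+1)/(d+1)} &&\text{if $d$ is even},
\end{aligned}
\]
where the implied constants depend on $d$ and $\eps$. The same bounds hold for full procedures.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The poly-Laplacian identity of \cite{CIT} does yield an outlier detector based on finitely many values of the K-transform. Its cost is of order $d^{-1/2}(3\sqrt3/2)^d$ evaluations, and at fine resolution no other use of the K-transform is cheaper by more than a factor $3/2$. In even dimensions, the absence of a differential equation makes the deterministic cost grow like $(\log L)^{(2d+1)/(d+1)}$. These are worst-case statements about exact population values, and sampling error is not considered. We have not found the exact threshold for transform procedures within $[N_d,\frac32N_d-1]$, nor the effect of randomization in even dimensions.

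\appendix

\section{Algorithm for Reconstruction of the K-function}\label{app:algo}

The input is a cube $[-t,t]^d$ and an integer $q=2^J$. Put $\delta=t/q$.
\begin{description}
\item[Step 0:] Subdivide the cube dyadically $J$ times. For $0\le i\le J$, the cubes of \emph{level} $i$ are the $q^d2^{-di}$ dyadic cubes of side $2^{i+1}\delta$. The only cube of level $J$ is centered at the origin, where $f_\rho=0$.

\item[Step 1:] For $i<J$, join the center of each cube of level $i$ to the center of its parent. Cut this edge into $\lceil2^{7i/4}\rceil$ equal pieces. On each piece, estimate the increment of $f_\rho$ by applying to its directional derivative the interpolatory quadrature rule with $d+1$ equally spaced nodes.

\item[Step 2:] Estimate $f_\rho$ at the center of each cube of level $0$ by adding the increments along the path from the origin.

\item[Step 3:] On each cube of level $0$, interpolate $\nabla f_\rho$ on a regular grid of $(d+1)^d$ points by a polynomial field of degree at most $d$ in each variable. For $s$ in the cube, let $\widetilde f(s)$ be the estimate at the center plus the line integral of this field along the segment from the center to $s$.
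\end{description}

\section{Proof of Lemma \ref{lem:inv}}

The Fourier transform $\widehat g(\xi)=-\gamma_d^{-1}\|\xi\|^{d+1}\widehat\psi(\xi)$ decreases rapidly, so $g$ is smooth. For odd $d$, $\D$ is a differential operator and (i) is clear. For even $d$, write $(-\Delta)^{(d+1)/2}=(-\Delta)^{d/2}(-\Delta)^{1/2}$. Off the support of $\psi$, the function $(-\Delta)^{1/2}\psi$ is a negative multiple of $\int\psi(y)\|x-y\|^{-d-1}dy$. Now apply
\[
 \Delta\|x\|^{-a}=a(a+2-d)\|x\|^{-a-2}
\]
with $a=d+1,d+3,\dots,2d-1$. None of the factors vanishes, which proves (i).

By (i), $(1+\|x\|)g(x)$ is integrable, and $\int g=\widehat g(0)=0$. We use the identity \cite[Lemma 1]{SRB}
\[
 \|z\|=\frac{\gamma_d}{(2\pi)^d}\int\frac{1-\cos\langle\xi,z\rangle}{\|\xi\|^{d+1}}\,d\xi .
\]
By Fubini's theorem,
\[
 \int\|s-x\|\,g(x)\,dx
 =-\frac{\gamma_d}{(2\pi)^d}\int\frac{\operatorname{Re}\{e^{i\langle\xi,s\rangle}\widehat g(\xi)\}}{\|\xi\|^{d+1}}\,d\xi=\psi(s).
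\]
This is (ii). Since $|\,\|s-x\|-\|x\|\,|\le\|s\|$, a second application of Fubini's theorem gives (iii). \qed

\section{Proof of Lemma \ref{lem:super}}

Run the procedure on $\rho_0$, and let $S$ be the set of points visited. Let $\psi_k$ be the $K$ perturbations given by the hypothesis, and $g_k=\D\psi_k$. Put
\[
 \Psi(x)=\sum_k2^{-k(d+1)}\psi_k(2^kx),\qquad G(x)=\D\Psi(x)=\sum_kg_k(2^kx).
\]
Then $\Psi$ is invisible on $S$, $\int G=0$, $G(0)=T$, and $\|\nabla G\|\le2C_0q4^K$.

Fix $x\ne0$. At most $\min\{K,\log_2^+(1/\|x\|)\}$ of the indices satisfy $2^k\|x\|\le1$. By \eqref{eq:pert}, each of them contributes at most $q^{-d-1}+C_02^k\|x\|$ to $|G(x)|$. Every other index contributes at most $C_0(2^k\|x\|)^{-2d-1}$. Summing the two geometric series, we obtain
\begin{equation}\label{eq:G}
 |G(x)|\le q^{-d-1}\min\{K,\log_2^+(1/\|x\|)\}+C(1+\|x\|)^{-2d-1}.
\end{equation}

Suppose that $a>0$ satisfies
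\begin{equation}\label{eq:a}
 a|G|\le\rho_0\quad\text{on }\R^d,\qquad 2C_0\,a\,q4^K\le L/2 .
\end{equation}
Since $\rho_0\le1/2$, both $\rho_\pm=\rho_0\pm aG$ are smooth members of $\PL$. By Lemma~\ref{lem:inv}(ii),
\[
 f_{\rho_\pm}=f_{\rho_0}\pm a\{\Psi-\Psi(0)\}.
\]
Hence $\rho_\pm$ and $\rho_0$ have the same K-transform on $S$, and the same differences of the K-function on $S$. If a point $s_i$ was obtained as $Q_{\rho_0}(v)$, then $\nabla f_{\rho_\pm}(s_i)=v$, so $Q_{\rho_\pm}(v)=s_i$ by injectivity. By induction on the steps, the procedure receives the same answers from all three densities. Since $\rho_\pm(0)=1/2\pm aT$, its error is at least $aT$.

For (i), note that \eqref{eq:G} gives $|G|\le C(T+1)\rho_0$. Thus \eqref{eq:a} holds with
\[
 a=c\,(T+1)^{-1}\min\{1,L/(q4^K)\}.
\]

For (ii), take $a=(1/2-\eps)/T$, and choose $\eta>0$ such that $\rho_0\ge(1-\eps)/2$ on $\{\|x\|\le\eta\}$. On this ball, \eqref{eq:G} gives $a|G|\le1/2-\eps+C/T$. Outside it, \eqref{eq:G} gives $a|G|\le C_\eta\,\rho_0/T$, where $C_\eta$ depends only on $d$ and $\eta$. Finally, $2C_0aq4^K\le C_0L/T$. So \eqref{eq:a} holds once $T\ge T_0(d,\eps)$, and then $\rho_-(0)=\eps$ and $\rho_+(0)=1-\eps$.

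For value procedures the argument uses only that $\Psi$ vanishes on $S$. \qed

\section{Proof of Lemma \ref{lem:poly}}

The number $\D P(0)$ depends only on the homogeneous part of $P$ of degree $2m$. It is unchanged when $P$ is averaged over rotations, and $\Delta^m\|x\|^{2m}\ne0$. Hence it is a fixed nonzero multiple of the mean of that homogeneous part over the unit sphere. In particular, if $p\ne0$ is homogeneous of degree $j\le m$, then
\begin{equation}\label{eq:pos}
 \D\bigl(p^2\|x\|^{2m-2j}\bigr)(0)\neq0 .
\end{equation}

(i) For $p\in\Pi_m$ put
\[
 \beta(p)=\max\{\,|\D(p^2w)(0)|: w\in\Pi_{2m},\ \|w\|\le1\}.
\]
Let $p\ne0$, and let $p_j$ be its nonzero homogeneous part of lowest degree. The part of degree $2m$ of $p^2\|x\|^{2m-2j}$ is $p_j^2\|x\|^{2m-2j}$, so $\beta(p)>0$ by \eqref{eq:pos}. As $\beta$ is continuous, $\beta\ge c$ on the unit sphere of $\Pi_m$.

Since $n<\dim\Pi_m$, some $p$ on this sphere vanishes on $S$. Take a maximizing $w$ and set $P=p^2w/\D(p^2w)(0)$.

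(ii) Consider the symmetric bilinear form $(p,w)\mapsto\D(pw)(0)$ on $\Pi_{2m}$. It pairs homogeneous polynomials of degree $j$ only with those of degree $2m-j$. For $j\le m$, \eqref{eq:pos} shows that the rank of this block is the dimension of the space of homogeneous polynomials of degree $j$. The blocks with $j<m$ occur twice and the block with $j=m$ occurs once. The rank of the form is therefore $\dim\Pi_m+\dim\Pi_{m-1}=N_d'$.

The orthogonal complement of its kernel has dimension $N_d'>n$, so it contains a unit vector $p$ that vanishes on $S$. There is then a unit vector $w$ for which $|\D(pw)(0)|$ is at least the smallest nonzero singular value of the form. That value depends only on $d$. Set $P=pw/\D(pw)(0)$. \qed

\section{Proof of Lemma \ref{lem:stencil}}

For $x\notin\{y_1,\dots,y_n\}$ put $k(x)=\Lambda[\,\|\cdot-x\|\,]$. This function is bounded on bounded sets. For large $\|x\|$, expand $s\mapsto\|s-x\|$ about $s=0$ to degree $d+1$. The Taylor polynomial contributes $\D[\,\|\cdot-x\|\,](0)$, which is zero by Lemma~\ref{lem:inv}(ii). The derivatives of the norm of order $d+2$ are $O(\|x\|^{-d-1})$, so the remainder contributes $O(\|x\|^{-d-1})$. Thus $k$ is integrable. Since $\Lambda$ annihilates constants, a change of variables gives
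\begin{equation}\label{eq:kernel}
 h^{-d-1}\Lambda[f_\rho(h\,\cdot)]=\int k(x)\,\rho(hx)\,dx
\end{equation}
for every bounded density $\rho$.

To find $\int k$, take a density $\rho\in C_c^\infty(\R^d)$ with $\rho(0)>0$. Then $f_\rho$ is smooth, and $\D f_\rho=\rho$ by Lemma~\ref{lem:inv}(iii). By Taylor's theorem the left side of \eqref{eq:kernel} tends to $\rho(0)$, while the right side tends to $\rho(0)\int k$. Hence $\int k=1$.

For $\rho\in\PL$, the difference between \eqref{eq:kernel} and $\rho(0)$ is now at most $\int|k(x)|\min\{1,Lh\|x\|\}\,dx$ in absolute value. This tends to zero with $h$. \qed

\section{Proof of Theorem \ref{thm:odd}}\label{app:odd}

\emph{Lower bounds.} Fix a smooth function $\chi$, supported in the unit ball and equal to one near the origin. If $P$ is given by Lemma~\ref{lem:poly}, then $g=\D(P\chi)$ is supported in the unit ball, $g(0)=1$, and $\|\nabla g\|\le C$. So $P\chi$ is a perturbation of order $1$. It is invisible on $S$ in case (i) of that lemma, and it vanishes on $S$ in case (ii).

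Applying this to each set $2^kS$, we see that the hypothesis of Lemma~\ref{lem:super} holds with $q=1$ and any $K$. Taking $K=1$ shows that the errors are positive. Taking $K=\lfloor\log_4L\rfloor$ gives $T=K\to\infty$, and the limits follow from Lemma~\ref{lem:super}(ii).

\emph{Upper bounds.} By Taylor's formula, each operator in \eqref{eq:AB} acts on polynomials as $\Delta$ plus terms with constant coefficients of order at least three. Hence $A^{m-1}B$ and $A^m$ agree with $\Delta^m$ on $\Pi_{2m}=\Pi_{d+1}$.

The formula $A^mu(0)$ uses values of $u$ at sums of at most $m$ of the vectors $v_0,\dots,v_d$, with repetitions allowed. The number of such sums is at most
\[
 \binom{d+1+m}{m}=\frac{d+1+m}{d+1}\,N_d=\frac32N_d .
\]
The formula annihilates constants, so differences of values suffice. The formula $A^{m-1}Bu(0)$ uses only $\nabla u$, at the same sums except the empty one. Lemma~\ref{lem:stencil} now completes the proof of (i) and (ii).

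For (iii), take the four vertices and the six edge midpoints of the tetrahedron with vertices $(0,0,0)$, $(2,0,0)$, $(0,2,0)$ and $(0,0,2)$. Suppose that $P\in\Pi_4$ and $\nabla P$ vanish at these ten points. On each edge $P$ has three double zeros, so it vanishes on the edge. On each face, $P$ is therefore the product of the three edge equations and an affine function. The affine function vanishes at the three midpoints, because $\nabla P$ does, and hence it is zero.

It follows that $P$ is a multiple of $x_1x_2x_3(2-x_1-x_2-x_3)$, and so $\Delta^2P=0$. By linear algebra, the functional $P\mapsto\D P(0)$ on $\Pi_4$ is a combination of values and first derivatives at the ten points. It annihilates constants, and Lemma~\ref{lem:stencil} applies. \qed

\section{Proof of Theorem \ref{thm:rand}}

We use Le Cam's method of two hypotheses \cite{tsybakov}. It suffices to find two priors under which every deterministic procedure has a large average error. We may assume that estimates lie in $[0,1]$.

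Fix $b\in(0,1/2)$, and put $K=\lfloor\log_2L\rfloor$ and $\ell(P)=\D P(0)$. Let $P_*\in\Pi_{4m}$ be orthogonal to $\ker\ell$, with $\ell(P_*)=1$. Under the prior labeled $\pm$, let
\[
 P_k=\Bigl(\pm\frac bK+\frac{\zeta_k}{K^2}\Bigr)P_*+K^{-1/4}Z_k,\qquad k=1,\dots,K .
\]
Here the $\zeta_k$ are standard normal, the $Z_k$ are standard Gaussian vectors in $\ker\ell$, and all are independent. With $\chi$ as in Appendix~\ref{app:odd}, put
\[
 \Psi(x)=\sum_{k=1}^K2^{-k(d+1)}(P_k\chi)(2^kx),\qquad G=\D\Psi,\qquad \rho=\rho_0+G .
\]

\emph{The priors concentrate on $\PL$.} Let $M=\max_k\|P_k\|$. As $L\to\infty$, both $M$ and $\sum_k|\zeta_k|/K^2$ tend to zero in probability. The function $G$ has integral zero, is supported in the unit ball, and satisfies $\|\nabla G\|\le CLM$. As in the proof of \eqref{eq:G},
\[
 |G(x)|\le\sum_{k:\,2^k\|x\|\le1}|\ell(P_k)|+CM .
\]
Thus $|G|\le b+o_P(1)$ everywhere, and $|G|=o_P(1)$ uniformly outside any fixed ball about the origin. Since $\rho_0(0)=1/2>b$, we have $\rho\in\PL$ with probability tending to one. Moreover, $\rho(0)=1/2\pm b+o_P(1)$.

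\emph{The answers do not separate the priors.} Up to known constants, the answers are $\Psi(s_i)-\Psi(s_1)$ and $\nabla\Psi(s_i)$. These are linear in $(P_k)$. They make sense even if $\rho\notin\PL$, and we extend the procedure measurably to all answers.

Write $(P_k)=UY$, where $U$ multiplies the $P_*$ direction of each block by $K^{-2}\|P_*\|$ and multiplies $\ker\ell$ by $K^{-1/4}$. Then $Y\sim N(\pm h,I)$, where $Uh=(bP_*/K)_k$. The procedure observes adaptively chosen inner products with $Y$. Let $V$ be the span of the vectors that it uses, and orthonormalize them in the order of use. Given the past, the inner product with a new unit vector $u$ has law $N(\pm\langle u,h\rangle,1)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the answers is
\[
 2\,\E_+\|\operatorname{proj}_Vh\|^2 .
\]

Let $S$ be any realization of the set of points visited. Let $P^{(k)}$ be the polynomial that Lemma~\ref{lem:poly}(i) provides for $2^kS$, and define $h'$ by
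\[
 Uh'=\bigl(b(P_*-P^{(k)})/K\bigr)_k .
\]
The vector $U(h-h')=(bP^{(k)}/K)_k$ produces a function $\Psi$ that is invisible on $S$. Hence $h-h'$ is orthogonal to $V$. Since $P_*-P^{(k)}$ lies in $\ker\ell$ and has norm at most $C$,
\[
 \|\operatorname{proj}_Vh\|^2\le\|h'\|^2\le K\cdot K^{1/2}\cdot CK^{-2}=CK^{-1/2}.
\]
By Pinsker's inequality, the total variation distance $\tau$ between the two laws tends to zero, uniformly over procedures. Now
\[
 \E_+|\widehat\rho-\tfrac12-b|+\E_-|\widehat\rho-\tfrac12+b|\ge2b(1-\tau).
\]
The error of any randomized procedure is therefore at least $b-o(1)$. Let $b\uparrow1/2$. \qed

\section{Proof of Lemma \ref{lem:bump}}

Split $R$ into $q^d$ cubes $y+[0,1/q)^d$. Let $Y$ be the set of corners $y$ of those cubes that contain no point of $S$, so that $q^d/2\le|Y|\le q^d$. Fix a smooth $\omega\ge0$, not identically zero, with compact support in $(0,1)^d$. Put
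\[
 \psi_0(x)=q^{-d-1}\sum_{y\in Y}\omega\bigl(q(x-y)\bigr),\qquad
 g_0(x)=\D\psi_0(x)=\sum_{y\in Y}(\D\omega)\bigl(q(x-y)\bigr).
\]
Then $\psi_0$ vanishes near $S$. By Lemma~\ref{lem:inv}(i), both $\D\omega$ and its gradient are $O((1+\|x\|)^{-2d-1})$. As $qY\subset\mathbb Z^d$, we get $|g_0|\le C$ and $\|\nabla g_0\|\le Cq$ everywhere.

The function $\psi_0$ is nonnegative and supported in $R$, and $cq^{-d-1}\le\int\psi_0\le Cq^{-d-1}$. All points of $R$ have norm between $1$ and $\sqrt{d+3}$. Since $\kappa_d\ne0$, Lemma~\ref{lem:inv}(i) gives
\[
 cq^{-d-1}\le|g_0(0)|\le Cq^{-d-1}.
\]
It also gives $\|\nabla g_0(x)\|\le C$ for $\|x\|\le1/2$, and $|g_0(x)|\le C\|x\|^{-2d-1}$ for $\|x\|\ge2\sqrt{d+3}$. Together with $|g_0|\le C$, these bounds show that $\psi=q^{-d-1}\psi_0/g_0(0)$ satisfies \eqref{eq:pert}. \qed

\section{Proof of Lemma \ref{lem:recon}}

We first show that on any ball of radius $\eta$, the K-transform lies within $C\eta^d$ of a polynomial field of degree at most $d$. Let $z$ be the center of the ball. The part of $\rho$ in $\{\|x-z\|\le2\eta\}$ contributes at most $C\eta^d$ to $\|\nabla f_\rho\|$. The contribution of the rest is smooth on the ball, and its derivatives of order $d+1$ are bounded by
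\[
 C\int_{\|x-z\|>2\eta}\|x-z\|^{-d-1}dx\le C/\eta .
\]
Taylor's theorem proves the claim.

Now consider the algorithm of Appendix~\ref{app:algo}. The rules in Steps 1 and 3 are exact on polynomials of degree $d$, and they are rescaled copies of fixed rules. By the claim, the error of Step 1 on a piece of length $\eta$ is at most $C\eta^{d+1}$.

An edge of level $i$ has length $\sqrt d\,2^i\delta$, and its pieces have length at most $\sqrt d\,2^{-3i/4}\delta$. The error along this edge is therefore at most
\[
 C\,2^i\delta\,(2^{-3i/4}\delta)^d\le C\,2^{-i/2}\delta^{d+1},
\]
because $d\ge2$. A path in Step 2 contains one edge of each level $i<J$, so its total error is at most $C\delta^{d+1}$. In Step 3 the field is in error by at most $C\delta^d$, along a segment of length at most $\sqrt d\,\delta$. This adds another $C\delta^{d+1}$.

The number of evaluations is at most
\[
 Cq^d+C\sum_{i<J}q^d\,2^{-di}\,2^{7i/4}\le Cq^d,
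\]
again because $d\ge2$. \qed

\section{Proof of Theorem \ref{thm:even}}\label{app:even}

\emph{Lower bounds.} Let $K\ge1$ be an integer and $q=\lceil(2n/K)^{1/d}\rceil$. The sets $2^{-k}R$, $k=1,\dots,2K$, are disjoint. If $|S|\le n$, at least $K$ of them contain at most $n/K\le q^d/2$ points of $S$. For these $k$, Lemma~\ref{lem:bump} applies to $2^kS$. Thus the hypothesis of Lemma~\ref{lem:super} holds, and the choice $K=1$ proves (i).

Now let $n\le L$ and take $K=\lfloor\log_4(\sqrt L/3)\rfloor$. Since $L\ge144$, we have $K\ge1$ and $K\ge c\log L$. Also $q\le\sqrt{2n}+1\le3\sqrt L$, so $q4^K\le L$. Finally, $q\le2\max\{1,(2n/K)^{1/d}\}$, which gives
\begin{equation}\label{eq:T}
 T=Kq^{-d-1}\ge c\,\min\bigl\{\log L,\ (\log L)^{2+1/d}\,n^{-1-1/d}\bigr\}.
\end{equation}
Lemma~\ref{lem:super}(i) yields the lower bound in (ii). Under the hypothesis of (iii), $T\to\infty$, and Lemma~\ref{lem:super}(ii) applies.

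\emph{Upper bound.} Fix a smooth density $\phi$ supported in the unit ball. Let
\[
 k_0=\lceil\log_2(Ln^2)\rceil,\qquad r=2^{-k_0},\qquad \phi_r=r^{-d}\phi(\cdot/r),\qquad \Phi=\D\phi_r .
\]
By Lemma~\ref{lem:inv} and scaling,
\[
 |\Phi(s)|\le C(r+\|s\|)^{-2d-1},\qquad
 \Bigl|\rho(0)-\int f_\rho\Phi\Bigr|=\Bigl|\rho(0)-\int\rho\,\phi_r\Bigr|\le Lr\le n^{-2}.
\]
Let $W_k=[-2^k,2^k]^d$. Put $S_{-k_0}=W_{-k_0}$, and $S_k=W_k\setminus W_{k-1}$ for $-k_0<k\le k_0$. Then $\int_{S_k}|\Phi|\le C2^{-k(d+1)}$ for each $k$. Let $\widetilde f_k$ be the reconstruction of Lemma~\ref{lem:recon} on $W_k$, with the same $q$ for all $k$, and set
\[
 \widehat\rho=\sum_{k=-k_0}^{k_0}\int_{S_k}\widetilde f_k\,\Phi .
\]
Each term differs from $\int_{S_k}f_\rho\Phi$ by at most $C(2^k/q)^{d+1}2^{-k(d+1)}=Cq^{-d-1}$. Since $|f_\rho(s)|\le\|s\|$, the integral of $|f_\rho\Phi|$ outside $W_{k_0}$ is at most $C2^{-k_0d}\le Cn^{-2}$. Hence
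\[
 |\widehat\rho-\rho(0)|\le C\,(k_0q^{-d-1}+n^{-2}),
\]
and at most $C_1k_0q^d$ evaluations are used, where $C_1=C_1(d)$.

If $n\ge C_1k_0$, let $q$ be the largest power of two with $C_1k_0q^d\le n$. The error is then at most $Ck_0^{2+1/d}n^{-1-1/d}$. If $n<C_1k_0$, the same bound follows from $e_n(L)\le1/2$. For $n\le L$ we have $k_0\le C\log L$, which completes the proof. \qed

\section{Proof of Corollary \ref{cor}}

A procedure with error less than $1/2-\eps$ classifies the origin correctly by comparing $\widehat\rho$ with $1/2$. The upper bounds thus follow from Theorem~\ref{thm:odd}(i) and Theorem~\ref{thm:even}(ii).

A procedure that receives the same answers from the two densities of Lemma~\ref{lem:super}(ii) misclassifies one of them. For odd $d$, Appendix~\ref{app:odd} shows that such a pair exists when $n<N_d$ and $L$ is large. For even $d$, \eqref{eq:T} shows that it exists when $L$ is large and $n\le c_\eps(\log L)^{(2d+1)/(d+1)}$, for a small constant $c_\eps>0$ depending on $d$ and $\eps$. Both arguments apply to full procedures. \qed

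\end{document}
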